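# Two Random Tensor-Train Snapshots Determine a Reduced Space for an Affine Solution Family, with Applications to Linear Kinetic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental tensor-train (TT) compression turns the output of a low-rank solver into a reduced basis. Its guarantees concern the training snapshots, and each solve contributes at most one basis vector. We show that the cores of a snapshot carry much more information. We sweep the data from both ends of the train, and take as reduced space the sums of tensors in which one core is free and the others are fixed. Consider any family of order-$d$ tensors that is affine in its parameters. Two snapshots with Gaussian coefficients, fitted to accuracy $\delta$ with ranks at most $r$, give mean-square approximation error at most $4(d-1)(r+1)\delta^2$ on unseen members, whatever the number of parameters. For large mode sizes this is optimal up to an absolute constant among spaces of comparable dimension, and no such bound holds for one snapshot.

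Two further results hold under a fourth-moment condition, which affine families with independent uniform or Gaussian parameters satisfy. With snapshots drawn from the family itself, the mean-square error bound decreases geometrically to $2(d-1)\delta^2$. Moreover, for large $r/s$, some fixed space of rank $r$ is within a factor $1+O(\sqrt{s/r})$ of compressing every member separately to rank $s$, independently of $d$. The results apply to linear kinetic equations with parametric sources and inflow data and, up to a second-order term, with perturbed cross sections.

## 1. Introduction

Two kinds of compression are used for parametric kinetic equations. Low-rank solvers represent each solution in a matrix or tensor format whose factors depend on the parameter [5]. Reduced-order models (ROMs) represent all solutions in one linear space, which is learned from snapshots.

Shang, Guo and Peng [18] combined the two. Their algorithm LR-iTT, a core-level counterpart of TT-ICE [1], builds an accumulated tensor train from TT-formatted snapshots. With per-core tolerance $\epsilon$, it reproduces every training snapshot to accuracy $\sqrt d\,\epsilon$. Later work added hyper-reduction [20] and developed randomized incremental TT updates [14].

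These results leave open how well the computed cores represent solutions that have not been seen, and how many solves this takes. They also leave open whether individually compressible solutions admit common cores of similar rank.

For the usual reduced spaces, the answers can be discouraging. Proper orthogonal decomposition (POD), snapshot selection [4, 15] and LR-iTT all return spaces of dimension at most the number of snapshots. A family with $m$ equally important parameters therefore needs of order $m$ solves, even if the parameters enter linearly. The accumulated TT ranks can also be of order $m$ when every solution has rank two (Example 6.2).

In this work we remove both obstacles for affine families by using the cores differently. We run LR-iTT once from the left and once from the right. The reduced space $\mathcal T$ consists of sums of trains with the left cores before some position, the right cores after it, and an arbitrary core at that position. Its dimension is at most $dnr^2$ for mode sizes $n$ and ranks $r$, which is the storage of one train of rank $r$.

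Our contributions are the following.

- **Two snapshots suffice.** Let $A=\sum_j\xi_jA_j$ with orthonormal random coefficients $\xi_j$. Draw two snapshots with independent standard Gaussian coefficients. Any cores of rank at most $r$ that fit both to accuracy $\delta$ satisfy
$$\mathbb E\operatorname{dist}(A,\mathcal T)^2\le4(d-1)(r+1)\delta^2$$
(Theorem 4.3). The bound involves neither the number of parameters, nor the norm of $A$, nor any singular value gap. It is sharp up to an absolute constant (Proposition 6.1). If the Gaussian snapshots have root-mean-square distance $\varepsilon$ from TT rank $s$ and are computed to accuracy $\varepsilon/\sqrt s$, thresholding gives expected rank at most $10s$ and root-mean-square error at most $9(d-1)\varepsilon$ (Theorem 4.4).

- **Geometric convergence from ordinary snapshots.** Suppose the coefficients satisfy a fourth-moment condition with constant $\kappa$. Then $O((1+\kappa)\log(\|A\|_{L^2}/\delta))$ independent samples of $A$ give mean-square error at most $3(d-1)\delta^2$ (Theorem 4.6). For an affine family with parameters uniform on a box, $\kappa=2$ for every number of parameters.

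- **Fixed cores compete with adaptive cores.** Under the same condition, and for $0<\eta\le1/5$, there are fixed cores of rank $\lceil(1+\kappa)s/\eta^2\rceil$ whose mean-square error is at most $1+O(\eta)$ times that of the best rank-$s$ approximation of each sample (Theorem 4.9). The constants do not depend on $d$.

These are approximation results. They do not assert that a given kinetic equation has low-rank solutions, and they give no saving in solves for strongly nonlinear parameter dependence.

Section 2 fixes the setting, and Section 3 describes the construction. Section 4 contains the three results and a complexity analysis. Section 5 treats model order reduction, Section 6 gives lower bounds, and Section 7 concludes.

## 2. Kinetic equations, tensor trains and random snapshots

Our model problem is the steady linear kinetic equation
$$\Omega\cdot\nabla_xf+(\sigma_s+\sigma_a)f=\frac{\sigma_s}{4\pi}\int_{\mathbb S^2}f\,d\Omega+G$$
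with inflow boundary data. The source $G$, the inflow data and the cross sections $\sigma_s,\sigma_a$ may depend on $\mu\in\mathbb R^m$. A tensor-product discretization in orthonormal coordinates gives
$$\mathsf K(\mu)u(\mu)=b(\mu),\qquad u(\mu)\in\mathcal H=\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d},\quad d\ge2.\tag{2.1}$$
We treat the low-rank solver as a black box that returns a TT tensor within distance $\delta_0$ of the solution.

### 2.1. Tensor train decomposition

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For random quantities, $\|\cdot\|_{L^2}=(\mathbb E\|\cdot\|^2)^{1/2}$.

For a cut $1\le i\le d-1$, let $\mathcal H_{\le i}$ and $\mathcal H_{>i}$ be the tensor products of the first $i$ and the last $d-i$ factors. Let $x_{\langle i\rangle}$ be the corresponding unfolding of $x\in\mathcal H$. A tensor has a TT representation with ranks at most $s$ exactly when all these unfoldings have rank at most $s$ [16]. Such tensors form a closed set $\mathcal M_s$.

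An operator on some of the modes is extended by the identity on the others. Thus $L$ on $\mathcal H_{\le i}$ acts by $x_{\langle i\rangle}\mapsto Lx_{\langle i\rangle}$, and $R$ on $\mathcal H_{>l}$ acts by $x_{\langle l\rangle}\mapsto x_{\langle l\rangle}R^T$. The two commute when $i\le l$.

### 2.2. Random snapshots

Every random tensor with finite second moments can be written as a finite sum
$$A=\sum_j\xi_jA_j,\qquad\mathbb E\,\xi\xi^T=I,\tag{2.2}$$
with deterministic $A_j$. Its *Gaussian companion* is $X=\sum_jg_jA_j$, where the $g_j$ are independent standard normal variables. For every fixed subspace $\mathcal S$,
$$\mathbb E\operatorname{dist}(A,\mathcal S)^2=\sum_j\operatorname{dist}(A_j,\mathcal S)^2=\mathbb E\operatorname{dist}(X,\mathcal S)^2.\tag{2.3}$$
If $\mathsf K$ is fixed and $b$ is affine in $\mu$, one sample of $X$ costs one solve of (2.1).

The error of compressing each sample separately is
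$$e_s(A)=\|\operatorname{dist}(A,\mathcal M_s)\|_{L^2}.$$

Sections 4.2 and 4.3 use the condition
$$\operatorname{Var}(\xi^TM\xi)\le\kappa\|M\|^2\quad\text{for all matrices }M.\tag{V}$$
It holds with $\kappa=2$ if $\xi_1,\dots,\xi_m$ are independent and symmetric with $\mathbb E\xi_j^4\le3$. This remains true if a constant coefficient $\xi_0=1$ is included. Indeed, the variables $\xi_j\xi_k$ ($j<k$) and $\xi_j^2-1$ are centered and uncorrelated, so
$$\operatorname{Var}(\xi^TM\xi)=\sum_{j<k}(M_{jk}+M_{kj})^2+\sum_j(\mathbb E\xi_j^4-1)M_{jj}^2\le2\|M\|^2.$$
This covers affine families with independent uniform or Gaussian parameters.

Let $W=\sum_j\xi_jW_j$ and $N=\sum_j\xi_jN_j$ be random matrices with the same number of columns. Applying (V) to each entry of $WN^T$ gives
$$\mathbb E\|WN^T-\mathbb EWN^T\|^2\le\kappa\sum_{j,k}\|W_jN_k^T\|^2=\kappa\operatorname{tr}\big(\mathbb E[W^TW]\,\mathbb E[N^TN]\big).\tag{2.4}$$

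Whenever a space is built from random data, $A$ denotes a test sample independent of those data, and $\mathbb E$ averages over both.

## 3. Construction of a two-sided TT reduced space from low-rank data

### 3.1. Frames and their reduced spaces

A *frame* consists of subspaces $U_i\subset\mathcal H_{\le i}$ and $V_i\subset\mathcal H_{>i}$, $1\le i\le d-1$, such that
$$U_i\subset U_{i-1}\otimes\mathbb R^{n_i},\qquad V_i\subset\mathbb R^{n_{i+1}}\otimes V_{i+1},\qquad U_0=V_d=\mathbb R.$$
It is stored as $d-1$ left-orthogonal and $d-1$ right-orthogonal cores. Its *rank* is the largest of the dimensions of $U_1,V_1,\dots,U_{d-1},V_{d-1}$. Its *reduced space* is
$$\mathcal T=\sum_{p=1}^dU_{p-1}\otimes\mathbb R^{n_p}\otimes V_p.$$

Let $P_i$ and $Q_i$ be the orthogonal projectors onto $U_i$ and $V_i$, with $P_0=I$. We measure how well the frame fits a training snapshot by the seminorm
$$\operatorname{res}(x)=\max_i\big(\|(I-P_i)x\|^2+\|(I-Q_i)x\|^2\big)^{1/2}\le\sqrt2\,\|x\|.$$

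**Lemma 3.1 (Distance to the reduced space).** *For a frame of rank at most $r$, we have $\mathcal T\subset\mathcal M_{2r}$ and*
$$\operatorname{dist}(x,\mathcal T)^2\le\sum_{i=1}^{d-1}\|(I-P_i)(I-Q_i)x\|^2.$$

*Proof.* The projectors $P_i$ decrease with $i$. Hence
$$\Pi=P_{d-1}+\sum_{i=1}^{d-1}(P_{i-1}-P_i)Q_i$$
is an orthogonal projector with range in $\mathcal T$. The terms of $I-\Pi=\sum_iP_{i-1}(I-P_i)(I-Q_i)$ have orthogonal ranges, which proves the inequality.

If $x\in U_{p-1}\otimes\mathbb R^{n_p}\otimes V_p$, then $P_ix=x$ for $i<p$ and $Q_ix=x$ for $i\ge p$. So every $(I-P_i)(I-Q_i)$ vanishes on $\mathcal T$, and $\Pi$ projects onto $\mathcal T$. For $x\in\mathcal T$ we get $x=P_ix+(I-P_i)Q_ix$, whose $i$-th unfolding has rank at most $2r$. $\square$

### 3.2. Incremental construction

Let $A^1,A^2,\dots$ be snapshots, and let $Y^k$ be solver outputs with $\|Y^k-A^k\|\le\delta_0$. Each $Y^k$ is processed twice, without intermediate rounding.

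**(a) Left sweep.** Apply the LR-iTT update of [18] with tolerance $\epsilon$, using full or reduced enrichment. Let $U_i^k$ be the space spanned by the first $i$ accumulated cores.

**(b) Right sweep.** Apply the same update to a second accumulated train with the modes in reverse order. This gives the spaces $V_i^k$.

The update only appends basis vectors, so $U_i^k$ and $V_i^k$ increase with $k$. By [18, Section 4.1], the errors made at successive cores are orthogonal and have norm at most $\epsilon$. Thus $\|(I-P_i^k)Y^k\|^2\le i\epsilon^2$ and $\|(I-Q_i^k)Y^k\|^2\le(d-i)\epsilon^2$. Consequently, the $k$-th frame and all later ones satisfy
$$\operatorname{res}(A^k)\le\delta:=\sqrt d\,\epsilon+\sqrt2\,\delta_0.\tag{3.1}$$
The error analysis uses only this bound and the monotonicity in $k$.

### 3.3. Rank control through filtering

Let $L_i$ on $\mathcal H_{\le i}$ and $R_i$ on $\mathcal H_{>i}$ be symmetric operators between $0$ and $I$. We call them *filters*. They describe what is discarded at each cut. Starting from $B_0=D_d=I$, define
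$$\begin{aligned}F_i&=L_i^{1/2}B_{i-1},&B_i&=(I-L_i)^{1/2}B_{i-1}&&\text{on }\mathcal H_{\le i},\\G_l&=R_l^{1/2}D_{l+1},&D_l&=(I-R_l)^{1/2}D_{l+1}&&\text{on }\mathcal H_{>l}.\end{aligned}$$
By telescoping,
$$\sum_iF_i^TF_i=I-B_{d-1}^TB_{d-1},\qquad\sum_{l\ge i}G_l^TG_l=I-D_i^TD_i.\tag{3.2}$$
Let $\mathcal Nx=(F_iG_lx)_{1\le i\le l\le d-1}$, an element of an orthogonal sum of copies of $\mathcal H$.

**Lemma 3.2 (Frames from filters).** *The spaces $U_i=\operatorname{range}B_i^T$ and $V_i=\operatorname{range}D_i^T$ form a frame, with $\dim U_i\le\operatorname{rank}(I-L_i)$ and $\dim V_i\le\operatorname{rank}(I-R_i)$. It satisfies*
$$\operatorname{dist}(x,\mathcal T)\le\|\mathcal Nx\|\le\|x\|.$$
*If all filters are orthogonal projectors, then also*
$$\operatorname{dist}(x,\mathcal T)^2\le\sum_{i\le l}\|L_iR_lx\|^2.$$

*Proof.* Nestedness and the dimension bounds follow from the recursions. So does the inclusion $\operatorname{range}F_i^T\subset U_{i-1}\otimes\mathbb R^{n_i}$. By (3.2),
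$$I-\mathcal N^T\mathcal N=B_{d-1}^TB_{d-1}+\sum_iF_i^TF_i\,D_i^TD_i.$$
This operator is positive semidefinite and has range in $\mathcal T$. Hence $\|\mathcal N\|_2\le1$ and $\operatorname{dist}(x,\mathcal T)\le\|\mathcal N^T\mathcal Nx\|\le\|\mathcal Nx\|$.

For projectors we have $F_i^T=B_{i-1}^T-B_i^T$ and $G_l^T=D_{l+1}^T-D_l^T$. Therefore
$$x-\sum_{i\le l}F_i^TG_l^Tx=B_{d-1}^Tx+\sum_iF_i^TD_i^Tx\in\mathcal T.$$
Since $F_i^TL_i=F_i^T$ and $G_l^TR_l=G_l^T$, the sum on the left equals $\mathcal N^T$ applied to $(L_iR_lx)_{i\le l}$. The last claim follows from $\|\mathcal N\|_2\le1$. $\square$

Given two tensors $Y^1,Y^2$ and $\tau>0$, consider the matrices
$$\begin{bmatrix}Y^1_{\langle i\rangle}&Y^2_{\langle i\rangle}\end{bmatrix},\qquad\begin{bmatrix}Y^1_{\langle i\rangle}\\Y^2_{\langle i\rangle}\end{bmatrix}.\tag{3.3}$$
Let $\widehat P_i$ project onto the left singular vectors of the first matrix with singular values above $\tau$. Let $\widehat Q_i$ do the same for the right singular vectors of the second. The *$\tau$-thresholded frame* is the frame with filters $L_i=I-\widehat P_i$ and $R_i=I-\widehat Q_i$.

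### 3.4. Comparison with existing results

When both halves of a frame come from one tensor, $\mathcal T$ is the tangent space to the fixed-rank TT manifold at that tensor, and $\Pi$ is the known tangent projector [11, 13]. Truncating all cuts independently, as above, goes back to [7]. For $d=2$, a common column space plus a common row space is used as a statistical model in [19].

The exact matrix case of the phenomenon studied here is due to Flanders [6]. In a real linear space of matrices, every element maps the kernel of an element of maximal rank into the range of that element. This statement does not apply to truncated snapshots, whose exact rank is typically full. Theorems 4.3 and 4.4 are stable versions of it for tensor trains.

The randomized range finder [10] also uses Gaussian samples, but it needs at least one sample per dimension of the reduced space. Our proof uses Gaussian integration by parts for resolvents, a standard tool of random matrix theory [9].

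For $d=2$, Theorem 4.9 is closely related to the lower noncommutative Khintchine inequalities [2, 3, 17], which split a random matrix into a row part and a column part. The same idea underlies Lemma 4.5. What Theorem 4.9 adds is a single nested system of subspaces for all cuts, with a factor that tends to one uniformly in $d$. Its proof borrows operator scaling [8] and the spectral shrinkage of Frequent Directions [12].

## 4. Theoretical properties

### 4.1. Approximation from two snapshots

Let $X^1,X^2$ be independent copies of the Gaussian companion of $A$. Condition (V) is not needed in this subsection. For the analysis only, we combine the two snapshots into
$$Z=(X^1+\mathrm iX^2)/\sqrt2=\sum_jz_jA_j,$$
where the $z_j$ are independent standard complex Gaussian variables.

Fix $\lambda>0$. On the complexification of $\mathcal H$, define
$$(\mathcal L_ix)_{\langle i\rangle}=\lambda(\lambda+Z_{\langle i\rangle}Z_{\langle i\rangle}^*)^{-1}x_{\langle i\rangle},\qquad(\mathcal R_ix)_{\langle i\rangle}=x_{\langle i\rangle}\,\lambda(\lambda+Z_{\langle i\rangle}^*Z_{\langle i\rangle})^{-1}.$$
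These are positive Hermitian contractions, acting on the modes $\le i$ and $>i$ respectively. They satisfy $\mathcal L_iZ=\mathcal R_iZ$. With inner products antilinear in the first argument, set
$$T_{il}=\sum_j\mathbb E\langle A_j,\mathcal L_i\mathcal R_lA_j\rangle\ge0,\qquad i\le l.$$

The quantity $T_{il}$ measures an error on the whole family. The next lemma controls it by the singular values of the training data.

**Lemma 4.1 (Resolvent identity).** *Let $\sigma_a$ be the singular values of $Z_{\langle i\rangle}$. Then*
$$T_{ii}=\mathbb E\sum_a\frac{\lambda\sigma_a^2}{\lambda+\sigma_a^2}.\tag{4.1}$$
*Moreover, $\sqrt{T_{il}}\le\sqrt{T_{ii}}+\sqrt{T_{ll}}$ for $i<l$.*

*Proof.* Let $\partial_j=\partial/\partial z_j$ be the Wirtinger derivative. For smooth $v$ that grows at most polynomially together with its first derivatives, integration by parts gives $\mathbb E[\bar z_jv]=\mathbb E[\partial_jv]$. Therefore
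$$\mathbb E\langle Z,v\rangle=\sum_j\mathbb E\langle A_j,\partial_jv\rangle.\tag{4.2}$$

Identify tensors with their $i$-th unfoldings, and put $H=(\lambda+ZZ^*)^{-1}$. Since $\partial_jZ=A_j$ and $\partial_jZ^*=0$,
$$\partial_j(\lambda HZ)=\lambda HA_j(I-Z^*HZ)=\lambda HA_j\,\lambda(\lambda+Z^*Z)^{-1}.$$
In operator form,
$$\partial_j(\mathcal L_iZ)=\partial_j(\mathcal R_iZ)=\mathcal L_i\mathcal R_iA_j.\tag{4.3}$$
Taking $v=\mathcal L_iZ$ in (4.2) proves (4.1).

For $i<l$, take $v=\mathcal L_i\mathcal R_lZ$. The operator $\partial_j\mathcal L_i$ acts on the modes $\le i$, so it commutes with $\mathcal R_l$. The product rule and (4.3) give
$$\begin{aligned}\partial_jv&=\mathcal R_l\big(\partial_j(\mathcal L_iZ)-\mathcal L_iA_j\big)+\mathcal L_i\,\partial_j(\mathcal R_lZ)\\&=\mathcal R_l\mathcal L_i\mathcal R_iA_j+\mathcal L_i\mathcal R_l\mathcal L_lA_j-\mathcal L_i\mathcal R_lA_j.\end{aligned}$$
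Since $\langle Z,v\rangle\ge0$, identity (4.2) yields
$$T_{il}\le\operatorname{Re}\sum_j\mathbb E\Big[\langle\mathcal L_i^{1/2}\mathcal R_lA_j,\mathcal L_i^{1/2}\mathcal R_iA_j\rangle+\langle\mathcal R_l^{1/2}\mathcal L_iA_j,\mathcal R_l^{1/2}\mathcal L_lA_j\rangle\Big].$$
Each of the operators $\mathcal L,\mathcal R$ dominates its own square. By the Cauchy–Schwarz inequality, the right side is therefore at most $\sqrt{T_{il}T_{ii}}+\sqrt{T_{il}T_{ll}}$. $\square$

Each term in (4.1) is at most $\min(\lambda,\sigma_a^2)$. By the Eckart–Young theorem, every random tensor $\widetilde Z$ therefore gives
$$T_{ii}\le\lambda\,\mathbb E\operatorname{rank}\widetilde Z_{\langle i\rangle}+\mathbb E\|Z-\widetilde Z\|^2.\tag{4.4}$$

**Lemma 4.2 (From training residuals to test errors).** *Let $i\le l$. Let $P$ on $\mathcal H_{\le i}$ and $Q$ on $\mathcal H_{>l}$ be real orthogonal projectors that may depend on the training data. If*
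$$\|(I-P)Z_{\langle i\rangle}\|_2^2\le\lambda\quad\text{and}\quad\|Z_{\langle l\rangle}(I-Q)\|_2^2\le\lambda$$
*almost surely, then $\mathbb E\|(I-P)(I-Q)A\|^2\le4T_{il}$.*

*Proof.* We have
$$\|(I-P)\mathcal L_i^{-1/2}\|_2^2=\|(I-P)(I+Z_{\langle i\rangle}Z_{\langle i\rangle}^*/\lambda)(I-P)\|_2\le2,$$
so $I-P\preceq2\mathcal L_i$. Likewise $I-Q\preceq2\mathcal R_l$. These inequalities concern disjoint modes, so $(I-P)(I-Q)\preceq4\mathcal L_i\mathcal R_l$. Evaluate both quadratic forms at $A_j$, sum over $j$ and take expectations. $\square$

**Theorem 4.3 (Two snapshots).** *Let $A$ be as in (2.2), and let $X^1,X^2$ be independent samples of its Gaussian companion. Suppose that a frame, chosen in any way from the training data, satisfies $\operatorname{res}(X^1)\le\delta$ and $\operatorname{res}(X^2)\le\delta$ almost surely, for a constant $\delta\ge0$. Then*
$$\mathbb E\operatorname{dist}(A,\mathcal T)^2\le4\delta^2\sum_{i=1}^{d-1}\big(1+\mathbb E\dim U_i\big).$$
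*In particular, this holds for the construction of Section 3.2 applied to $X^1,X^2$, with $\delta$ as in (3.1).*

*Proof.* It suffices to treat $\delta>0$. Take $\lambda=\delta^2$. Since $P_i$ is real,
$$\|(I-P_i)Z\|^2=\tfrac12\big(\|(I-P_i)X^1\|^2+\|(I-P_i)X^2\|^2\big)\le\delta^2,$$
and the same holds for $Q_i$. Lemmas 3.1 and 4.2 bound the mean-square error by $4\sum_iT_{ii}$. Apply (4.4) with $\widetilde Z=P_iZ$. $\square$

Thresholding gives a bound in terms of the best rank-$s$ error, without the factor proportional to the rank.

**Theorem 4.4 (Quasi-optimality).** *With $A,X^1,X^2$ as above, let $\|Y^k-X^k\|\le\tau$ for $k=1,2$. For every $s\ge1$, the $\tau$-thresholded frame has expected rank at most $2s+2(1+e_s(X)/\tau)^2$, and*
$$\mathbb E\operatorname{dist}(A,\mathcal T)^2\le8(d-1)^2\big(e_s(X)^2+8s\tau^2\big).$$
*If $e_s(X)\le\varepsilon$ and $\tau=\varepsilon/\sqrt s>0$, the expected rank is at most $10s$ and the mean-square error is at most $72(d-1)^2\varepsilon^2$.*

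*Proof.* Let $\widetilde X^k\in\mathcal M_s$ be a nearest point to $X^k$, and put
$$\Delta^2=\sum_{k=1}^2\big(\tau+\|X^k-\widetilde X^k\|\big)^2.$$
At every cut, both matrices in (3.3) are within $\Delta$ of a matrix of rank at most $2s$. Hence they have at most $2s+\Delta^2/\tau^2$ singular values above $\tau$. The rank bound follows from Lemma 3.2 and $\mathbb E\Delta^2\le2(\tau+e_s(X))^2$.

Let $Y=(Y^1+\mathrm iY^2)/\sqrt2$, so that $\|Z-Y\|\le\tau$. The unfolding $Y_{\langle i\rangle}$ is the first matrix in (3.3) multiplied on the right by a contraction. It is also the second matrix multiplied on the left by a contraction. Therefore
$$\|(I-\widehat P_i)Z_{\langle i\rangle}\|_2\le2\tau,\qquad\|Z_{\langle i\rangle}(I-\widehat Q_i)\|_2\le2\tau.$$

Take $\lambda=4\tau^2$ and $\widetilde Z=(\widetilde X^1+\mathrm i\widetilde X^2)/\sqrt2$ in (4.4). This gives $T_{ii}\le T:=8s\tau^2+e_s(X)^2$, and Lemma 4.1 gives $T_{il}\le4T$ for $i<l$. By Lemmas 3.2 and 4.2, the mean-square error is at most
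$$4\Big[(d-1)+4\binom{d-1}2\Big]T\le8(d-1)^2T.\qquad\square$$

### 4.2. Geometric convergence from ordinary snapshots

We next draw the snapshots from the distribution of $A$ itself. The key fact is that subspaces fitting one sample capture a fixed fraction of the energy of the whole family, on at least one of the two sides.

**Lemma 4.5 (Gain from one sample).** *Let $W=\sum_j\xi_jW_j$ be a random matrix, where $\xi$ satisfies (2.2) and (V). Let $P,Q$ be random orthogonal projectors, and let $W'$ be a copy of $W$ independent of $(W,P,Q)$. With $\theta=\frac14(1+\sqrt\kappa)^{-2}$,*
$$\mathbb E\|(I-P)W'(I-Q)\|^2\le(1-\theta)\,\mathbb E\|W\|^2+2\theta\,\mathbb E\big[\|(I-P)W\|^2+\|W(I-Q)\|^2\big].$$

*Proof.* Choose orthonormal bases in which $\alpha=\mathbb EWW^T$ and $\beta=\mathbb EW^TW$ are diagonal. Split $W=W^L+W^R$, where $W^L$ keeps the entries $(a,b)$ with $\alpha_a\ge\beta_b$ and $W^R$ keeps the others. Both parts are linear in $\xi$. Put
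$$t_L=\|W^L\|_{L^2},\qquad\delta_L=\|(I-P)W\|_{L^2},\qquad h_L^2=\mathbb E\|PW'\|^2=\mathbb E\|\alpha^{1/2}P\|^2.$$

With $K=W^LW^T$ and $\bar K=\mathbb EK$,
$$t_L^2=\mathbb E\langle W^L,W\rangle=\mathbb E\langle W^L,(I-P)W\rangle+\mathbb E\operatorname{tr}(P\bar K)+\mathbb E\operatorname{tr}\big(P(K-\bar K)\big).$$
The first term is at most $t_L\delta_L$. By independence, the second equals $\mathbb E\langle(W')^L,PW'\rangle$, which is at most $t_Lh_L$.

Rows of $W$ with $\alpha_a=0$ vanish almost surely. Reading $\alpha^{-1/2}$ as a pseudoinverse, we can therefore bound the third term by $h_L\|\alpha^{-1/2}(K-\bar K)\|_{L^2}$. By (2.4) and the definition of $W^L$,
$$\mathbb E\|\alpha^{-1/2}(K-\bar K)\|^2\le\kappa\,\mathbb E\|\alpha^{-1/2}W^L\beta^{1/2}\|^2\le\kappa t_L^2.$$
Hence $t_L\le\delta_L+(1+\sqrt\kappa)h_L$, and so
$$t_L^2\le2\delta_L^2+h_L^2/(2\theta).$$

The transposed argument gives the same inequality for $t_R=\|W^R\|_{L^2}$, $\delta_R=\|W(I-Q)\|_{L^2}$ and $h_R=\|W'Q\|_{L^2}$.

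Let $t^2=\mathbb E\|W\|^2=t_L^2+t_R^2$, and let $t_+^2$ be the left side of the claim. Both $h_L^2$ and $h_R^2$ are at most $t^2-t_+^2$. Adding the two inequalities gives
$$t^2\le2(\delta_L^2+\delta_R^2)+(t^2-t_+^2)/\theta,$$
which is the claim. $\square$

**Theorem 4.6 (Geometric convergence).** *Let $A$ satisfy (V), and let $A^1,A^2,\dots$ be independent copies of it. Consider random frames whose spaces increase with $k$, such that $A^k$ is independent of frame $k-1$. Suppose that $\mathbb E\operatorname{res}(A^k)^2\le\delta^2$ for frame $k$. Then the reduced spaces satisfy*
$$\mathbb E\operatorname{dist}(A,\mathcal T_k)^2\le(d-1)\big[(1-\theta)^k\,\mathbb E\|A\|^2+2\delta^2\big],\qquad\theta=\frac1{4(1+\sqrt\kappa)^2}.$$

*Proof.* Fix a cut $i$. Set $P_i^0=Q_i^0=0$ and
$$t_k^2=\mathbb E\|(I-P_i^k)(I-Q_i^k)A\|^2.$$
Conditionally on frame $k-1$, apply Lemma 4.5 with
$$W=(I-P_i^{k-1})A^k_{\langle i\rangle}(I-Q_i^{k-1}),\qquad P=P_i^k,\qquad Q=Q_i^k.$$
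Take for $W'$ the same expression with $A$ in place of $A^k$.

Since the spaces increase, $(I-P)W'(I-Q)=(I-P)A_{\langle i\rangle}(I-Q)$. For the same reason, $\|(I-P)W\|\le\|(I-P_i^k)A^k\|$ and $\|W(I-Q)\|\le\|(I-Q_i^k)A^k\|$. Taking expectations gives
$$t_k^2\le(1-\theta)t_{k-1}^2+2\theta\delta^2.$$
Thus $t_k^2\le(1-\theta)^k\mathbb E\|A\|^2+2\delta^2$. Sum over the cuts using Lemma 3.1. $\square$

For $\kappa=2$ we have $\theta>1/24$. The construction of Section 3.2 then has mean-square error at most $3(d-1)\delta^2$ as soon as $k\ge48\log(\|A\|_{L^2}/\delta)$.

### 4.3. Optimal ranks of a fixed frame

Let $w_r(A)$ be the infimum of $\|\operatorname{dist}(A,\mathcal T)\|_{L^2}$ over deterministic frames of rank at most $r$. Lemma 3.1 shows that $e_{2r}(A)\le w_r(A)$. We now prove a converse.

The idea is to choose filters whose discarded part is spread over about $r$ directions on each side of a cut. A rank-$s$ approximation cannot capture much of such a part, even if it adapts to the sample.

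In this subsection $A$ satisfies (V), and
$$\eta=\sqrt{(1+\kappa)s/r}.$$
Let $\|W\|_{(s)}^2$ be the sum of the $s$ largest squared singular values of $W$. Recall that $\langle W,N\rangle\le\|W\|_{(s)}\|N\|$ whenever $\operatorname{rank}N\le s$. For $\lambda\ge0$, put $\varphi_\lambda(t)=1$ if $t\le\lambda$ and $\varphi_\lambda(t)=\lambda/t$ otherwise.

**Lemma 4.7 (Spread matrices are incompressible).** *Let $W$ be linear in $\xi$, and let $v\ge0$. If $\|\mathbb EW^TW\|^2\le v^2/r$ and $\|\mathbb EWW^T\|^2\le v^2/r$, then $\mathbb E\|W\|_{(s)}^2\le\eta v$.*

*Proof.* We have $\|W\|_{(s)}^2\le\sqrt s\,\|W^TW\|$. By (2.4),
$$\mathbb E\|W^TW\|^2\le\|\mathbb EW^TW\|^2+\kappa\|\mathbb EWW^T\|^2\le(1+\kappa)v^2/r.\qquad\square$$

**Lemma 4.8 (Splitting at one cut).** *Let $N$ be a random matrix with finite second moments, and let $\gamma>0$. There are deterministic matrices $0\prec L,M\preceq I$ with $\operatorname{rank}(I-L)\le r$ such that*
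$$W=L^{1/2}NM^{1/2}\quad\text{and}\quad\lambda=(\gamma+\mathbb E\|W\|^2)/r$$
*satisfy $\mathbb EWW^T\preceq\lambda I$ and $\mathbb EW^TW\preceq\lambda I$. Moreover, $L^{1/2}N=W\Theta+S$ for a deterministic orthogonal projector $\Theta$, where*
$$S=\Omega\Gamma,\quad\Gamma\text{ deterministic},\quad\mathbb E\Omega\Omega^T\preceq I,\quad\mathbb E\Omega^T\Omega\preceq I,\quad\mathbb ES^TS=\Gamma^T\Gamma.\tag{4.5}$$

*Proof.* See Appendix A. $\square$

We need two facts about factorizations of the form (4.5).

First, they persist when $S$ is multiplied on the right by a deterministic matrix. They also persist when the cut of a tensor is moved to the right. In that case $\Omega$ becomes $\Omega\otimes I$ and $\Gamma$ is reshaped, while $\mathbb ES^TS$ and $\Gamma^T\Gamma$ undergo the same partial trace.

Second, a vertical stack $\mathbf S$ of matrices $\Omega_i\Gamma_i$ of this form, with any joint distribution, satisfies
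$$\|\mathbb E\mathbf S\mathbf S^T\|\le\|\mathbb E\mathbf S^T\mathbf S\|.\tag{4.6}$$
To see this, note that for deterministic $J,K$,
$$\langle J,\mathbb E\,\Omega_iK\Omega_{i'}^T\rangle=\mathbb E\langle J\Omega_{i'},\Omega_iK\rangle\le\|J\|\,\|K\|.$$
So block $(i,i')$ of $\mathbb E\mathbf S\mathbf S^T$ has norm at most $\|\Gamma_i\Gamma_{i'}^T\|$. Finally,
$$\sum_{i,i'}\|\Gamma_i\Gamma_{i'}^T\|^2=\Big\|\sum_i\Gamma_i^T\Gamma_i\Big\|^2=\|\mathbb E\mathbf S^T\mathbf S\|^2.$$

**Theorem 4.9 (Fixed frames are nearly optimal).** *If $A$ satisfies (V) and $\eta=\sqrt{(1+\kappa)s/r}<1/3$, then*
$$w_r(A)^2\le\frac{1+5\eta}{(1-\eta)(1-3\eta)}\,e_s(A)^2.$$
*In particular, $e_{150s}(A)\le w_{75s}(A)\le\frac52e_s(A)$ when $\kappa=2$.*

*Proof.* Let $Y\in\mathcal M_s$ be a measurable nearest point to $A$. Write $e=e_s(A)$ and fix $\gamma>0$. We construct filters as in Section 3.3.

*Step 1: left filters.* For $i=1,\dots,d-1$, apply Lemma 4.8 to $N=(B_{i-1}A)_{\langle i\rangle}$, and use the resulting $L_i$ as the filter. This gives
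$$F_iA_{\langle i\rangle}=W_i\Theta_i+S_i,\qquad W_i=F_iA_{\langle i\rangle}M_i^{1/2}.$$
All these matrices are linear in $\xi$. We also regard $W_i\Theta_i$ and $S_i$ as tensors.

Put $v_i=\gamma+\mathbb E\|W_i\|^2$. Both $\mathbb EW_iW_i^T$ and $\mathbb EW_i^TW_i$ have spectral norm at most $v_i/r$ and trace at most $v_i$. Lemma 4.7 gives
$$\mathbb E\|W_i\|_{(s)}^2\le\eta v_i.\tag{4.7}$$
The matrix $F_iY_{\langle i\rangle}M_i^{1/2}$ has rank at most $s$. By the Eckart–Young theorem,
$$\|W_i\|^2\le\|W_i\|_{(s)}^2+\|F_i(A-Y)\|^2.$$
Take expectations, sum over $i$ and use (3.2) to obtain
$$v:=\sum_iv_i\le\frac{e^2+d\gamma}{1-\eta}.\tag{4.8}$$

*Step 2: right filters.* Let $\mathbf S_l$ be the vertical stack of the $l$-th unfoldings of $S_1,\dots,S_l$. For $l=d-1,\dots,1$, put
$$C_l=D_{l+1}\,\mathbb E[\mathbf S_l^T\mathbf S_l]\,D_{l+1}^T,\qquad R_l=\varphi_{\nu_l}(C_l).$$
Here $\nu_l$ is the $(r+1)$-st largest eigenvalue of $C_l$, or zero if there is none. Then $\operatorname{rank}(I-R_l)\le r$, so the resulting frame has rank at most $r$.

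Let $W_l'=\mathbf S_lG_l^T$ and $v_l'=\mathbb E\|W_l'\|^2$. We have $\mathbb E(W_l')^TW_l'=\min(C_l,\nu_l)$, where the minimum is applied to the eigenvalues. Hence $v_l'\ge r\nu_l$ and
$$\|\mathbb E(W_l')^TW_l'\|^2\le\nu_lv_l'\le(v_l')^2/r.$$
The blocks of $W_l'$ have the form (4.5). By (4.6) and Lemma 4.7,
$$\mathbb E\|W_l'\|_{(s)}^2\le\eta v_l'.\tag{4.9}$$

*Step 3: comparison with $Y$.* Write $\mathcal NA=p+z$, where
$$p=\big(G_l(W_i\Theta_i)\big)_{i\le l},\qquad z=(G_lS_i)_{i\le l}.$$
Put $y=\mathcal NY$ and $a=\|\mathcal NA\|_{L^2}$.

To estimate $p$, fix $i$ and place the $i$-th unfoldings of the components $(i,l)$, $l\ge i$, side by side. For $p$ and $y$ this gives $W_i\Theta_i\mathbf G_i$ and $F_iY_{\langle i\rangle}\mathbf G_i$. Here $\mathbf G_i=[G_i^T,\dots,G_{d-1}^T]$ is a contraction by (3.2). The second matrix has rank at most $s$. By (4.7) and Cauchy–Schwarz,
$$\|p\|_{L^2}\le\sqrt v,\qquad\mathbb E\langle p,y\rangle\le\sqrt{\eta v}\,\|y\|_{L^2}.$$

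To estimate $z$, fix $l$ and stack the $l$-th unfoldings of the components $(i,l)$, $i\le l$, vertically. For $z$ this gives $W_l'$. For $y$ it gives a left multiple of $Y_{\langle l\rangle}G_l^T$, which has rank at most $s$. Since $\sum_lv_l'=\|z\|_{L^2}^2$, inequality (4.9) gives
$$\mathbb E\langle z,y\rangle\le\sqrt\eta\,\|z\|_{L^2}\|y\|_{L^2}\le\sqrt\eta\,(a+\sqrt v)\|y\|_{L^2}.$$

Since $\mathcal N$ is a contraction,
$$\begin{aligned}e^2\ge\|\mathcal NA-y\|_{L^2}^2&\ge a^2-2\sqrt\eta\,(a+2\sqrt v)\|y\|_{L^2}+\|y\|_{L^2}^2\\&\ge a^2-\eta(a+2\sqrt v)^2\\&\ge(1-3\eta)a^2-6\eta v.\end{aligned}$$
Lemma 3.2 gives $w_r(A)\le a$. Insert (4.8) and let $\gamma\to0$. The last statement is the case $\eta=1/5$. $\square$

### 4.4. Complexity analysis

Let $n_i\le n$, and let the solver outputs have ranks at most $\bar s$. After $k$ snapshots, the frame of Section 3.2 has rank $r\le k\bar s$ and occupies $O(dnr^2)$ memory. Each snapshot requires two LR-iTT updates, at cost $O(dn(r+\bar s)^2\bar s)$ [18].

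The thresholded frame costs $O(dn\bar s^3)$. Join $Y^1,Y^2$ in one train with the sample mode last, orthogonalize it, and perform an SVD sweep without truncation. The left interfaces then consist of the left singular vectors in (3.3). Keeping the leading block of each core gives spanning sets for $U_i=\operatorname{range}(\widehat P_1\cdots\widehat P_i)$. The reversed train gives the $V_i$.

Theorem 4.9 is an existence result, and we make no complexity claim for its frame.

## 5. Model order reduction with the two-sided reduced space

In Sections 5.1 and 5.2, $\mu$ is uniformly distributed on $[-1,1]^m$. An affine function of $\mu$ then has the form (2.2) with $\xi=(1,\sqrt3\,\mu)$ and $\kappa=2$.

### 5.1. Source and inflow parameters

Let $\mathsf K$ be fixed and invertible, and let $b(\mu)=b_0+\sum_j\mu_jb_j$. The Gaussian companion of $u$ solves
$$\mathsf KX=g_0b_0+3^{-1/2}\sum_{j=1}^mg_jb_j.\tag{5.1}$$
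Theorems 4.3 and 4.4 therefore apply after two solves of (5.1), for any $m$ and any cross sections for which $\mathsf K$ is invertible. Theorem 4.9 lets us state the compressibility assumption for the physical solutions.

**Corollary 5.1.** *In this setting, suppose that $e_s(u)\le\varepsilon$ with $\varepsilon>0$. Solve (5.1) for two independent Gaussian vectors to accuracy $\tau=\varepsilon/\sqrt{24s}$. The $\tau$-thresholded frame has expected rank at most $1500s$, and*
$$\|\operatorname{dist}(u,\mathcal T)\|_{L^2}\le22(d-1)\varepsilon.$$

*Proof.* By Lemma 3.1, identity (2.3) and Theorem 4.9,
$$e_{150s}(X)\le w_{75s}(X)=w_{75s}(u)\le\tfrac52\varepsilon.$$
Apply Theorem 4.4 with $150s$ and $\frac52\varepsilon$ in place of $s$ and $\varepsilon$. $\square$

The constants have not been optimized. They do not depend on $m$, the mesh or the mean free path.

### 5.2. Material parameters

**Corollary 5.2.** *Let $u(\mu)$ be square integrable, and let $\rho$ be its $L^2$ distance from the affine functions of $\mu$. Apply Section 3.2 to snapshots at $k$ independent parameters, with $\delta$ as in (3.1). Then*
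$$\|\operatorname{dist}(u,\mathcal T_k)\|_{L^2}\le\sqrt{d-1}\,\big(e^{-k/48}\|u\|_{L^2}+\sqrt2\,\delta+3\rho\big).$$
*If $b$ is fixed, $\mathsf K(\mu)$ is affine, and $\|\mathsf K(0)^{-1}(\mathsf K(\mu)-\mathsf K(0))\|_2\le h<1$ on the box, then $\rho\le h^2\|u\|_{L^2}$.*

*Proof.* Let $A(\mu)$ be the orthogonal projection of $u$ onto the affine functions. Then $\|A\|_{L^2}\le\|u\|_{L^2}$, and frame $k$ satisfies $\|\operatorname{res}(A(\mu^k))\|_{L^2}\le\delta+\sqrt2\rho$. Apply Theorem 4.6 to $A$, and add $\|u-A\|_{L^2}=\rho$.

For the second claim, put $J=\mathsf K(0)^{-1}(\mathsf K(\mu)-\mathsf K(0))$. Then
$$u=u(0)-Ju=u(0)-Ju(0)+J^2u,$$
and the first two terms on the right are affine in $\mu$. $\square$

Thus $O(\log(1/h))$ snapshots reach second-order accuracy in the material perturbation, up to the fitting tolerance, however many material parameters there are.

For an upwind discretization with nominal absorption at least $\sigma_0>0$, coercivity gives $\|\mathsf K(0)^{-1}\|_2\le1/\sigma_0$. One may then take
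$$h=\sup_\mu\frac{\|\Delta\sigma_a\|_\infty+\|\Delta\sigma_s\|_\infty}{\sigma_0},$$
where $\Delta\sigma_a,\Delta\sigma_s$ are the deviations from the nominal cross sections. This value does not depend on the mesh.

### 5.3. General training sets and the relation to POD

Let $u_1,\dots,u_K$ be arbitrary snapshots, and put $X=K^{-1/2}\sum_kg_ku_k$. By (2.3), the best root-mean-square training error of a rank-$r$ frame is $w_r(X)$. Theorem 4.9 applies to $X$ with $\kappa=2$. Up to absolute constants in rank and accuracy, the frame rank needed by any training set is therefore the TT rank needed by its random linear combinations.

The space $\mathcal T$ is usually larger than a POD space, but the two reductions can be combined. For every subspace $\mathcal S$,
$$\operatorname{dist}(x,\Pi\mathcal S)^2=\operatorname{dist}(x,\mathcal T)^2+\operatorname{dist}(\Pi x,\Pi\mathcal S)^2\le\operatorname{dist}(x,\mathcal T)^2+\operatorname{dist}(x,\mathcal S)^2.$$
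If $\mathcal S$ is a POD space, then $\Pi\mathcal S$ has at most the POD dimension, and all its elements have TT ranks at most $2r$.

### 5.4. Galerkin projection

A reduced solution is obtained from
$$\Pi\mathsf K(\mu)u_{\mathcal T}=\Pi b(\mu),\qquad u_{\mathcal T}\in\mathcal T.$$
This is a linear system with at most $dnr^2$ unknowns. Each Kronecker-product term of $\mathsf K$ can be applied and projected by core contractions in $O(dn^2r^2+dnr^3)$ operations.

If $\langle\mathsf Kx,x\rangle\ge c\|x\|^2$ with $c>0$, Céa's lemma gives
$$\|u-u_{\mathcal T}\|\le c^{-1}\|\mathsf K\|_2\operatorname{dist}(u,\mathcal T).$$
Unlike the approximation bounds above, this stability factor depends on the mesh.

## 6. Lower bounds and examples

Each family below is the solution family of (2.1) for the right-hand sides $b=\mathsf KA$. We take $n_i=n+1$ and denote the unit vectors by $\mathbf e_0,\dots,\mathbf e_n$.

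**Proposition 6.1 (Sharpness).** *Let $\delta_0>0$ and $n^2>s\ge1$. Let $\Psi$ be any measurable rule that assigns to two tensors a subspace of dimension at most $(n^2-s)/2$. There are a Gaussian tensor $X$ and a solver $x\mapsto y(x)$, with $\|y(x)-x\|\le\delta_0$ and $X,y(X)\in\mathcal M_{s+2}$, such that*
$$\mathbb E\operatorname{dist}\big(X,\Psi(y(X^1),y(X^2))\big)^2\ge\tfrac14(d-1)s\,\delta_0^2.$$
*If $\Psi$ uses only its first argument, the left side can be made arbitrarily large with $d,n,s,\delta_0$ fixed.*

*Proof.* For each cut $i$, there are $n^2$ coordinate tensors whose indices are nonzero exactly in modes $i$ and $i+1$. Choose an ordered list of $s$ distinct ones uniformly at random, independently for each $i$. Call the chosen tensors $E_1,\dots,E_m$, where $m=(d-1)s$, and put
$$X=t\sum_jg_jE_j.$$
At cut $i$, the terms from earlier cuts share one right factor, and those from later cuts share one left factor. Every combination of the $E_j$ therefore lies in $\mathcal M_{s+2}$.

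If exactly one nonzero entry of $x$ has modulus at most $\delta_0$, let $y(x)$ erase that entry. Otherwise let $y(x)=x$.

Let $\mathcal E_j$ be the event that the coefficient of $E_j$ is erased in both snapshots. This event depends only on the Gaussian coefficients. With $q=\mathbb P(|tg_1|\le\delta_0)$,
$$t^2\,\mathbb P(\mathcal E_j)=t^2q^2(1-q)^{2m-2}\longrightarrow2\delta_0^2/\pi\qquad(t\to\infty).$$

Condition on coefficients in $\mathcal E_j$ and on all $E_l$ with $l\ne j$. The output of $\Psi$ is then fixed, while $E_j$ is uniform among $n^2-s+1$ orthonormal tensors. So the mean squared distance of $E_j$ from the output is at least $1/2$.

By (2.3), the error averaged over the choice of the $E_j$ is at least $\frac12mt^2\,\mathbb P(\mathcal E_1)$. This tends to $m\delta_0^2/\pi>m\delta_0^2/4$. Fix a large $t$ and a choice of the $E_j$ whose error is at least the average.

For one snapshot, the same argument gives the lower bound $\frac12mt^2q(1-q)^{m-1}$, which tends to infinity with $t$. $\square$

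On these instances, Section 3.2 with $\epsilon=0$ gives a frame of rank at most $2s+4$. Its reduced space meets the dimension restriction for large $n$, and Theorem 4.3 bounds its mean-square error by $8(d-1)(2s+5)\delta_0^2$. The upper and lower bounds agree up to an absolute constant.

**Example 6.2 (Separation from POD and the accumulated train).** Let
$$A=\sum_{i=1}^d\sum_{a=1}^ng_{ia}\;\mathbf e_0^{\otimes(i-1)}\otimes\mathbf e_a\otimes\mathbf e_0^{\otimes(d-i)}.$$
Every sample has TT ranks at most two. By Theorem 4.3 with $\delta=0$, two exact snapshots give a frame of rank at most four whose reduced space almost surely contains the whole family.

In contrast, any $k$-dimensional space has mean-square error at least $dn-k$, while $\mathbb E\|A\|^2=dn$. POD and LR-iTT thus need at least $dn/2$ solves to halve the mean-square error.

An accumulated train with the sample mode last has its reduced space inside $U_i\otimes\mathcal H_{>i}$. Since $\mathbb EA_{\langle i\rangle}A_{\langle i\rangle}^T$ has at least $in$ eigenvalues equal to one, its mean-square error is at least $in-\dim U_i$. Its ranks must therefore grow linearly in $n$ to reach a fixed accuracy.

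**Example 6.3 (The fourth-moment condition is needed).** Let $d=2$ and $A=\mathbf e_J\otimes\mathbf e_J$, with $J$ uniform in $\{1,\dots,n\}$. Here $\xi$ is $\sqrt n$ times a random coordinate vector, and (V) holds with $\kappa=n$. Although $e_1(A)=0$, every frame of rank $r$ has mean-square error
$$\mathbb E\,\|(I-P_1)\mathbf e_J\|^2\|(I-Q_1)\mathbf e_J\|^2\ge1-2r/n.$$
The rank in Theorem 4.9 must therefore grow linearly in $\kappa$. Each exact snapshot increases the rank by at most one, so the same is true of the number of snapshots in Theorem 4.6.

## 7. Conclusions

For affine solution families, the left and right cores of two Gaussian snapshots determine a reduced space for the whole family, with an error bound that is sharp up to a constant. Under a fourth-moment condition, ordinary snapshots give geometric convergence, and fixed cores of proportional rank nearly match the compression of each solution separately. For linear kinetic equations with source and inflow parameters, the number of low-rank solves is therefore independent of the number of parameters.

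We do not know whether the factors depending on $d$ in Theorems 4.4 and 4.6 can be removed, as they are in the existence result. Strongly nonlinear material dependence, mesh-independent stability of the reduced solve and numerical tests of the construction are not addressed here.

## Appendix A. Proof of Lemma 4.8

Over $0\prec L,M\preceq I$, minimize
$$\mathcal J(L,M)=r\log\big(\gamma+\mathbb E\operatorname{tr}(LNMN^T)\big)-\log\det L-\log\det M.$$
The first term is at least $r\log\gamma$. The other two are nonnegative and tend to infinity as $L$ or $M$ becomes singular. Hence a minimizer $(L,M)$ exists.

Define $W$ and $\lambda$ as in the lemma, and put $C'=\mathbb ENMN^T$. Then $r\lambda=\gamma+\operatorname{tr}(LC')$. Let
$$\psi(L')=\operatorname{tr}(L'C')/\lambda-\log\det L'.$$
By concavity of the logarithm, every admissible $L'$ satisfies
$$0\le\mathcal J(L',M)-\mathcal J(L,M)\le\psi(L')-\psi(L).$$
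So $L$ minimizes the strictly convex function $\psi$ over $0\prec L'\preceq I$.

At $L_*=\varphi_\lambda(C')$, the gradient of $\psi$ is $-(I-C'/\lambda)_+$, where the subscript denotes the positive part. The matrix $L_*$ is the identity on the range of this gradient. Therefore
$$\langle\nabla\psi(L_*),L'-L_*\rangle=\operatorname{tr}\big((I-C'/\lambda)_+(I-L')\big)\ge0$$
for all admissible $L'$, which shows that $L=L_*$.

It follows that
$$\mathbb EWW^T=L^{1/2}C'L^{1/2}=\min(C',\lambda)\preceq\lambda I.$$
This matrix equals $\lambda I$ on the range of $I-L$ and has trace less than $r\lambda$. Hence $\operatorname{rank}(I-L)\le r$.

By symmetry, $M=\varphi_\lambda(C)$ with $C=\mathbb EN^TLN$, and $\mathbb EW^TW\preceq\lambda I$.

Let $\Theta$ be the spectral projector of $C$ for $[0,\lambda]$, and put
$$\Gamma=C^{1/2}(I-\Theta),\qquad\Omega=\lambda^{-1/2}W.$$
Then $M^{1/2}\Theta=\Theta$ and $\lambda^{-1/2}M^{1/2}\Gamma=I-\Theta$. Consequently,
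$$W\Theta=L^{1/2}N\Theta,\qquad S:=\Omega\Gamma=L^{1/2}N(I-\Theta),$$
and $\mathbb ES^TS=(I-\Theta)C(I-\Theta)=\Gamma^T\Gamma$. This proves (4.5). $\square$

## References

[1] D. Aksoy, D. J. Gorsich, S. Veerapaneni, A. A. Gorodetsky, An incremental tensor train decomposition algorithm, SIAM J. Sci. Comput. 46 (2024). arXiv:2211.12487.

[2] L. Cadilhac, Noncommutative Khintchine inequalities in interpolation spaces of $L_p$-spaces, arXiv:1809.06091.

[3] L. Cadilhac, É. Ricard, Sums of free variables in fully symmetric spaces, Proc. London Math. Soc. (2021).

[4] A. Cohen, W. Dahmen, R. DeVore, J. Nichols, Reduced basis greedy selection using random training sets, ESAIM Math. Model. Numer. Anal. 54 (2020).

[5] L. Einkemmer, K. Kormann, J. Kusch, R. G. McClarren, J.-M. Qiu, A review of low-rank methods for time-dependent kinetic simulations, J. Comput. Phys. (2025).

[6] H. Flanders, On spaces of linear transformations with bounded rank, J. London Math. Soc. 37 (1962).

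[7] L. Grasedyck, Hierarchical singular value decomposition of tensors, SIAM J. Matrix Anal. Appl. 31 (2010).

[8] L. Gurvits, Classical complexity and quantum entanglement, J. Comput. System Sci. 69 (2004).

[9] U. Haagerup, S. Thorbjørnsen, A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, Ann. of Math. 162 (2005).

[10] N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011).

[11] S. Holtz, T. Rohwedder, R. Schneider, On manifolds of tensors of fixed TT-rank, Numer. Math. 120 (2012).

[12] E. Liberty, Simple and deterministic matrix sketching, Proc. ACM SIGKDD (2013).

[13] C. Lubich, I. V. Oseledets, B. Vandereycken, Time integration of tensor trains, SIAM J. Numer. Anal. 53 (2015).

[14] M. Martínez Aguilar, H. Al Daas, L. Grigori, Randomized incremental tensor train decomposition with applications to dynamic mode decomposition, arXiv:2612.06048.

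[15] S. Neumayer, T. Ullrich, A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling, arXiv:2609.15556.

[16] I. V. Oseledets, Tensor-train decomposition, SIAM J. Sci. Comput. 33 (2011).

[17] G. Pisier, É. Ricard, The non-commutative Khintchine inequalities for $0<p<1$, arXiv:1412.0222.

[18] S. Shang, W. Guo, Z. Peng, Incremental tensor-train compression from streaming TT-formatted data with applications to reduced-order modeling of linear kinetic equations, arXiv:2606.26900.

[19] R. Tang, M. Yuan, A. R. Zhang, Mode-wise principal subspace pursuit and matrix spiked covariance model, J. R. Stat. Soc. Ser. B (2025).

[20] X. Wu, Z. Peng, A hyper-reduced reduced order model built from streaming tensor train data, arXiv:2611.29190.
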